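# A Converse to PatchGuard: Linearly Verified Patch Defenses Reduce to Small Receptive Fields on Textured Backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Small receptive fields give provable robustness against adversarial patches, but they cost accuracy. We ask whether a different architecture can avoid this cost, and prove a converse for detection on textured backgrounds.

Consider a detector for $m\times m$ images that is certified against contiguous patches of arbitrary shape covering a constant fraction of the image. Suppose its certificates come from a polynomial-size *linear verifier*. This model covers masking, voting, interval propagation and linear relaxations, at bounded precision and with bounded multipliers, for networks of any depth. Let the background be any finite-range Markov random field or finitely dependent field.

We show that a thresholded sum of features, each seeing only $\mathrm{polylog}(m)$ columns, detects every certified object. It does so even under a patch of half the certified area, and has essentially the same false alarm rate. We assume nothing about the objects, and the Markov field need not mix. The receptive field size, $m\,\mathrm{polylog}(m)$ pixels, is optimal up to the logarithmic factor. The results are asymptotic and use no complexity assumption.

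## 1 Introduction

A patch attacker overwrites a region of an image with arbitrary content [2]. PatchGuard, by Xiang, Bhagoji, Sehwag and Mittal [1], answers this attack by extracting features with small receptive fields and aggregating them securely. Its authors identify the accuracy lost to small receptive fields as a main limitation, and ask for better architectures.

Later work showed that large receptive fields are usable when a short list of masks covers every possible patch [7]. PatchCURE [8] interpolates between the two designs and documents a trade-off among robustness, accuracy and computation. When only the area of the patch is known, enumerating masks is no longer cheap. Other options remain, such as propagating intervals [6] or solving linear relaxations [10] through a deep network. Can any of them certify a decision that local features cannot make?

### 1.1 Contributions

For detecting objects on a textured background, we show that polynomial-size certificates of these kinds cannot.

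**Insight: analyze the certificate instead of the architecture.** All of these methods rule out events about the patched image by linear reasoning. We capture them in one proof system, whose size $Q$ bounds the number of events and the multipliers in each step. We do not limit network depth, the number of steps, or the time spent finding a certificate.

**Insight: a certificate transfers to a matching texture.** Suppose an image distribution has the same local statistics as a texture. We show that the defense must accept the texture about as often as it certifies the true images. Duality turns this into an additive model with small receptive fields.

Our contributions are as follows.

1. **A structure theorem.** Divide the image into $n$ blocks, of which the attacker may overwrite $K$. On any Markov or one-dependent background, a linearly verified detector is matched up to error $\eta$ by a sum of features that each see $O((n/K)^7\log^{12}(nQ/\eta))$ blocks (Theorem 1). The bound does not depend on the size of a block. Corollary 1 gives the version for contiguous patches.
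2. **A learning guarantee.** On such backgrounds, a linear program over local features learns a detector whose clean error competes with the certified error of every defense with a size-$Q$ verifier (Corollary 2).
3. **Tightness.** Some Markov backgrounds require receptive fields of $\Omega(m)$ pixels. The theorem also fails if either the verifier or the texture assumption is removed (Theorem 2).

The additive model may have signed features and superpolynomially many terms. Its robustness guarantee concerns attacks that hide an object.

## 2 Problem Formulation

This section defines the image model, the attacker and the verifier. All spaces are finite, and logarithms are natural unless marked otherwise.

| Notation | Description |
|---|---|
| $x=(x_1,\dots,x_n)$ | Image divided into $n$ blocks |
| $\mathcal D$, $y$ | Defended classifier and a label |
| $S$, $K$ | Mask and number of corruptible blocks |
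| $U$, $P$ | Texture and an arbitrary image distribution |
| $Q$ | Verifier size |
| $r$ | Receptive field size, in blocks |

### 2.1 Image Model

An image is an array of pixels over a finite palette, partitioned into $n\ge2$ ordered blocks. A distribution $U$ on images is a **texture** if one of the following holds.

- *Markov:* for every $i$, the blocks before $i$ and the blocks after $i$ are independent given $x_i$.
- *One-dependent:* for every $i$, the blocks before $i$ and the blocks after $i$ are independent.

Independent blocks of any shape form a texture. Our main example takes the blocks of an $m\times m$ image to be vertical bands of $\rho$ columns. We then call $U$ a texture of **range** $\rho$. This covers two standard families.

- Markov random fields whose density is a product of nonnegative factors, each spanning at most $\rho+1$ consecutive columns. Hard constraints and long-range correlations are allowed.
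- Fields in which regions more than $\rho$ columns apart are independent. These include the output of a convolutional generator with independent input noise and a receptive field at most $\rho+1$ columns wide.

### 2.2 Attack Formulation

A **mask** $S$ is a set of pixels. The attacker chooses an allowed mask and replaces its contents arbitrarily. We consider two families of masks: unions of at most $K$ blocks, and contiguous regions of bounded area. In detection, label $1$ means that an object is present, and a *hiding attack* [9] tries to suppress this label.

### 2.3 Defense Formulation

A defense is any deterministic classifier $\mathcal D$. A **linear verifier of size $Q$** for $\mathcal D$ is a fixed list of at most $Q$ sets of images, called *events*. The list contains $\{\mathcal D\ne y\}$ for each label $y$. Given an image $x$ and a mask $S$, events are **excluded** by applying the following rules any number of times.

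**Rule 1 (evaluation).** Exclude $Z$ if $x\notin Z$ and membership in $Z$ does not depend on the pixels in $S$.

**Rule 2 (linear inference).** Exclude $Z$ if there is an identity, valid on all images,
$$\mathbf 1_Z+\sum_W a_W\mathbf 1_W=\sum_W b_W\mathbf 1_W .$$
Here $W$ ranges over the list, $a_W,b_W\ge0$, $\sum_W(a_W+b_W)\le Q$, and $b_W>0$ only for events already excluded.

The pair $(x,S)$ is *verified* with label $y$ if $\{\mathcal D\ne y\}$ can be excluded. The image is *certified* against a family of masks if it is verified for each of them. We write $\mathrm{Cert}_K(y)$ for the set of images certified with label $y$ against all unions of at most $K$ blocks.

By induction, no image that agrees with $x$ outside $S$ lies in an excluded event. The verifier is therefore sound.

It is also **monotone**: if $(x,S)$ is verified, $x'$ agrees with $x$ outside $S$, and $S'\subseteq S$, then the same derivation verifies $(x',S')$.

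### 2.4 Terminology

A function is **$r$-local** if it is a sum of features that each depend on at most $r$ blocks. These blocks need not be adjacent. A distribution $P$ **matches $U$ on $r$ blocks** if their marginals agree on every set of at most $r$ blocks. Every $r$-local function then has the same mean under $P$ and $U$.

## 3 From Certificates to Small Receptive Fields

We first show that common network analyses are linear verifiers. We then state our results and outline the proof.

### 3.1 Which certificates are linear?

Suppose a defense has $s\ge2$ *units*, such as pixels, neurons or partial sums. Each unit is a function of the image with integer values in $[-V,V]$, as in fixed-point arithmetic after scaling. One unit is the output label. Consider an analysis that, given $(x,S)$, rules out values of units by three kinds of step.

- *Evaluation.* A unit that does not depend on $S$ keeps its clean value. The unit may be an arbitrary black box.
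- *Propagation.* A value is ruled out because it is incompatible with the remaining values of at most $\kappa$ other units.
- *Linear relaxation.* An integer bound $v\le b$ is derived from an identity $b-v=\sum_j\psi_j$ valid on all images. Each $\psi_j$ depends on at most $\kappa$ units and is nonnegative when they take values not yet ruled out. We require $\sum_j\max|\psi_j|\le\Lambda$. Lower bounds are derived symmetrically.

The last step is the form of an LP dual solution in which every inequality involves at most $\kappa$ units. Affine layers hold identically, so their fan-in is unrestricted.

**Proposition 1.** *For $\kappa,V,\Lambda\ge1$, one linear verifier of size $(sV)^{O(\kappa)}\Lambda$ verifies everything that such an analysis verifies.*

*Proof.* List the events $\{\mathcal D\ne y\}$ and all events that fix the values of at most $\kappa+1$ units. Call the latter *atoms*. Ruling out the value $a$ of $v$ corresponds to excluding $\{v=a\}$.

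Rule 2 excludes empty atoms. Apply it also to the identity that writes an event as the sum of the atoms refining it. This passes exclusion from an event to each of these atoms, and from all of them back to the event. Propagation and the final exclusion of $\{\mathcal D\neq y\}$ follow. Evaluation is Rule 1.

For linear relaxation, take an integer $a>b$. Then
$$\mathbf 1_{\{v=a\}}+\frac1{a-b}\sum_j\psi_j\mathbf 1_{\{v=a\}}=0 .$$
Expand each summand into atoms. Negative coefficients occur only on atoms that can already be excluded. The absolute coefficients sum to at most $\Lambda(2V+1)^\kappa$, so Rule 2 excludes $\{v=a\}$. ∎

### 3.2 Main Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal D$ have a linear verifier of size $Q$. Let $U$ be a texture, $y$ a label, $1\le K\le n$ and $0<\eta\le1/2$. Put*
$$r=\left\lceil C\,(n/K)^7\log^{12}(nQ/\eta)\right\rceil .$$

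*(a) Every $P$ that matches $U$ on $r$ blocks satisfies*
$$P(\mathrm{Cert}_K(y))\le U(\mathcal D=y)+\eta .$$

*(b) There is an $r$-local function $g$ with $g\ge0$ everywhere, $g\ge1$ on $\mathrm{Cert}_K(y)$, and*
$$\mathbb E_U\,g\le U(\mathcal D=y)+\eta .$$

Part (b) holds for each certified image individually, so it involves no assumption about objects.

**Corollary 1 (contiguous patches).** *Let $0<\alpha\le1/2$, $0<\eta\le1/2$ and $m\ge4\rho/\alpha$. Let $U$ be a texture of range $\rho$ on $m\times m$ images, and let the detector $\mathcal D$ have a linear verifier of size $Q$. There is a sum $g$ of features, each seeing $O(\rho\,\alpha^{-7}\log^{12}(mQ/\eta))$ columns, such that:*

1. *$U(g\ge1)\le U(\mathcal D=1)+\eta$.*
2. *If $x$ is certified with label $1$ against all contiguous regions of area at most $2\alpha m^2$, then $g(x')\ge1$ for every $x'$ obtained from $x$ by a contiguous patch of area at most $\alpha m^2$.*

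*Proof.* Use bands of width $\rho$ and $K=\lfloor\alpha m/(2\rho)\rfloor$, so $n/K=O(1/\alpha)$. Take $g$ from Theorem 1(b). Markov's inequality gives the first claim.

For the second, take the union of the patch, any $K$ bands, the top row, and one column meeting the patch. This region is contiguous, and its area is at most $\alpha m^2+\alpha m^2/2+2m\le2\alpha m^2$. Monotonicity gives $x'\in\mathrm{Cert}_K(1)$. ∎

**Corollary 2 (learning).** *Let $P$ be any distribution and $U$ any texture. Suppose each block takes at most $q$ values, and take $r$ from Theorem 1. Let $\mathrm{opt}$ be the minimum of*
$$1-P(\mathrm{Cert}_K(1))+U(\mathcal D=1)$$
*over all detectors and their linear verifiers of size $Q$. From samples of $P$ and $U$, in time $\mathrm{poly}((nq)^r,1/\eta)$, one can learn a thresholded $r$-local function whose clean miss rate plus false alarm rate is at most $\mathrm{opt}+2\eta$ in expectation.*

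*Proof.* We use the regression argument of [27, 28]. By Theorem 1(b), some $r$-local $g$ has
$$\mathbb E_P(1-g)_++\mathbb E_U\,g_+\le\mathrm{opt}+\eta .$$
Minimize the empirical version of the left side by linear programming. The expected minimum obeys the same bound.

For $\tau$ uniform in $(0,1]$, the average empirical error of the rule $g\ge\tau$ is at most this minimum. Choose the best $\tau$. The resulting rule is a halfspace in dimension at most $(nq)^r$, so the VC bound makes the expected generalization error at most $\eta$ with polynomially many samples. ∎

### 3.3 Overview of the Proof

Suppose first that the blocks are independent. Mask each with probability $\varepsilon$, and refill the masked blocks from $U$. Each event gets a conditional probability $\phi$. These probabilities are nonnegative and respect every identity in Rule 2.

We replace $\phi$ by a local approximation $p$. It respects the same identities and has the same mean under $P$ and $U$. The difficulty is that approximation errors can grow by a factor $Q$ at every step of a derivation.

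We prevent this growth by creating a gap. After discarding a small set of images, each $\phi$ is with high probability either zero or at least some $\theta$ (Lemmas 1 and 2). Soft thresholds of $\phi$ are also nearly local (Lemma 3), so the gap carries over to $p$ under $P$. No single inference can cross it, and excluded events keep negligible values throughout the derivation (Lemma 4). Finally, we reduce both kinds of texture to independent blocks.

## 4 Provable Analysis

In Sections 4.1–4.3, $U$ is a product distribution on at most $n$ coordinates. We restrict each coordinate to its support. The mask $S$ contains each coordinate independently with probability $\varepsilon\in(0,1/2]$.

Probabilities and $L^2$ norms with subscript $U$ or $P$ average over both $x$ and an independent $S$. A function of $(x,S)$ is $d$-local if it is $d$-local for each fixed $S$.

We use the orthogonal Efron–Stein decomposition [25, Ch. 8]:
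$$f=\sum_Af_A,\qquad f_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\mathbb E_U[f\mid x_B].$$
For $f$ with values in $[0,1]$ and an integer $w\ge1$, define
$$\phi_f(x,S)=\mathbb E_U[f\mid x_{S^c}]=\sum_{A\cap S=\emptyset}f_A(x),\qquad p_f(x,S)=\sum_{\substack{A\cap S=\emptyset\\|A|\le w}}f_A(x).$$
Orthogonality and the bound $|f_A|\le2^{|A|}$ give
$$\|\phi_f-p_f\|_U\le(1-\varepsilon)^{w/2},\qquad |p_f|\le(2n+1)^w. \tag{1}$$
If $P$ matches $U$ on $2w$ coordinates, then
$$\mathbb E_P\,p_f=\mathbb E_Uf,\qquad \mathbb E_P\,p_f^2\le\mathbb E_Uf. \tag{2}$$

### 4.1 Creating a Gap

A *masked image* is a pair $\omega=(S,z_{S^c})$, and $z$ is a *completion* of it. Let $R$ be the joint law of $(\omega,z)$ when $z\sim U$.

The first lemma is a removal statement in the style of Friedgut and Regev [22]. Their bounds are of tower type and we need polynomial ones, so we give a direct proof.

**Lemma 1.** *Let $X$ be a set of masked images and $Z$ a set of images, with $R(X\times Z)\le\theta$. There are $X_0\subseteq X$ and $Z_0\subseteq Z$ with*
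$$R(\omega\in X_0)+U(Z_0)\le\theta^{\varepsilon/32}$$
*such that no element of $X\setminus X_0$ has a completion in $Z\setminus Z_0$.*

*Proof.* Join each $\omega\in X$ to its completions in $Z$, and weight vertices by their probabilities. We must bound the minimum weight $\mu$ of a vertex cover. Assume $\mu>0$.

By max-flow min-cut, there is a distribution on the edges whose two marginals have densities at most $1/\mu$ relative to those of $R$. Among distributions on the edges with these marginals, let $\pi$ minimize $D=\mathrm{KL}(\pi\|R)$. Since $\pi$ is supported on $X\times Z$, we have $D\ge\log(1/\theta)$.

*Resampling through a midpoint.* Given $(\omega,z)$, reveal each masked coordinate with probability $1/2$. Call the result $\omega'$, with mask $S'\subseteq S$. Extend both $\pi$ and $R$ in this way. Write $D(\cdot)$ for the divergence between their marginals on the indicated variables.

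Under $R$, the variables $\omega$ and $z$ are independent given $\omega'$. Modify $\pi$ by drawing $\omega$ and $z$ independently given $\omega'$. This preserves both marginals, and $z$ still completes $\omega$. The modified triple has divergence $D(\omega,\omega')+D(\omega',z)-D(\omega')$. Minimality and data processing therefore give
$$D\le D(\omega,\omega')+D(\omega',z). \tag{3}$$

*Contraction.* We use the tensorization of strong data processing inequalities [24]. If each of several channels contracts KL divergence from a fixed reference by a factor $\lambda$, then their product contracts divergence from the product reference by the same factor.

Given $\omega$, the variable $\omega'$ is the output of independent erasure channels applied to $z_S$. Each contracts by $1/2$. By the chain rule,
$$D(\omega,\omega')\le\log(1/\mu)+D/2. \tag{4}$$

Given $z$, the variable $\omega'$ is equivalent to $S'$, and each bit of $S$ passes through the channel $\mathrm{Ber}(a)\mapsto\mathrm{Ber}(a/2)$. With $\mathrm{kl}$ denoting binary divergence, put
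$$F(a)=\tfrac12\,\mathrm{kl}(a\|\varepsilon)-\mathrm{kl}(a/2\,\|\,\varepsilon/2).$$
Then $F(\varepsilon)=F'(\varepsilon)=0$ and $F''(a)=1/(2(1-a)(2-a))\ge1/4$. Since $\mathrm{kl}(a\|\varepsilon)\le(a-\varepsilon)^2/(\varepsilon(1-\varepsilon))$,
$$F(a)\ge(a-\varepsilon)^2/8\ge(\varepsilon/16)\,\mathrm{kl}(a\|\varepsilon).$$
This channel thus contracts by $1/2-\varepsilon/16$, and
$$D(\omega',z)\le\log(1/\mu)+(1/2-\varepsilon/16)D. \tag{5}$$
Combining (3)–(5) gives $\log(1/\theta)\le D\le(32/\varepsilon)\log(1/\mu)$. ∎

**Lemma 2.** *Given at most $Q$ events and $0<\gamma<1$, put $\theta=(\gamma^2/(2Q))^{32/\varepsilon}$. There is a set $Y$ with $U(Y)\ge1-\gamma$ such that each event $Z$ satisfies*
$$\Pr_U\left[0<\phi_{\mathbf 1_{Z\cap Y}}<\theta\right]\le\gamma .$$

*Proof.* Start with all images in $Y$. While some $Z$ violates the conclusion, apply Lemma 1 to $Z\cap Y$ and $X=\{0<\phi_{\mathbf 1_{Z\cap Y}}<\theta\}$. Delete $Z_0$ from $Y$.

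Each deletion costs at most $\gamma^2/(2Q)$ in measure. It makes $\phi_{\mathbf 1_{Z\cap Y}}$ zero on $X\setminus X_0$, which has probability more than $\gamma/2$. Later deletions preserve zeros. Hence there are at most $2Q/\gamma$ deletions, of total measure at most $\gamma$. ∎

### 4.2 Soft Thresholds Are Local

The next lemma has no dependence on the number of values a coordinate takes. This is what lets us treat a whole band as one coordinate.

**Lemma 3.** *Let $f$ take values in $[0,1]$, let $u>0$, and let $L\ge\max\{2,\log(1+1/u)\}$. Put $h=u/(u+\phi_f)$. For each $S$, let $q$ be the Efron–Stein truncation of $h$ to degree $d$. If $k\ge1$ is an integer and*
$$d\ge15000\,k^2L\log(2k)/\varepsilon,$$
*then $\|h-q\|_U\le2e^{-k}$.*

*Proof.* Put $J=\lceil14400k^2L\rceil$. Independently assign each coordinate to one of $J+k$ groups, with probability $\varepsilon/J$ for each group, and otherwise to a base set. For now, fix the assignment and the values on the base set.

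For a set $H$ of groups, let
$$M(H)=u+\mathbb E_U[f\mid\text{values on the base set and on }H],\qquad h(H)=u/M(H).$$
For $N$ disjoint from $H$, define the mixed difference
$$\Delta_NF(H)=\sum_{N'\subseteq N}(-1)^{|N\setminus N'|}F(H\cup N').$$

*Step 1: differences of $M$.* Fix $H$ and its values, with $|H|+j\le k$ and $j\ge1$. Let $N$ be a uniform set of $j$ other groups, with values drawn from $U$. We claim that
$$\mathbb E\,|\Delta_NM(H)|\le e\,(4jL/J)^{j/2}M(H). \tag{6}$$

Draw two independent values $z_i^+,z_i^-$ for each group $i\notin H$. For a sign vector $\sigma$, let $\Psi(\sigma)$ be $u+f$ evaluated with $z_i^{\sigma_i}$ in group $i$. Its mean $\bar\Psi$ over the signs satisfies $\mathbb E\bar\Psi=M(H)$ and $0<\Psi\le e^L\bar\Psi$. In particular, $\|\Psi\|_{L/(L-1)}\le e\bar\Psi$.

Let $\Psi_j$ be the degree-$j$ Fourier part of $\Psi$. The Bonami inequality [25, Ch. 9] states that $\|\Psi_j\|_L\le(L-1)^{j/2}\|\Psi_j\|_2$. By Hölder's inequality,
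$$\|\Psi_j\|_2^2=\mathbb E_\sigma[\Psi\Psi_j]\le e\bar\Psi L^{j/2}\|\Psi_j\|_2 .$$
There are at least $(J/j)^j$ choices of $N$, so Cauchy–Schwarz gives
$$\mathbb E_N|\widehat\Psi(N)|\le e\,(jL/J)^{j/2}\,\bar\Psi .$$
Finally, $\Delta_NM(H)$ evaluated at $z_N^+$ equals $2^j\,\mathbb E[\widehat\Psi(N)\mid z_N^+]$. Jensen's inequality gives (6).

*Step 2: differences of $h$.* The product $Mh$ is constant. Substituting $M(H\cup B')=\sum_{N\subseteq B'}\Delta_NM(H)$ shows that, for nonempty $B$,
$$0=\Delta_B(Mh)(H)=\sum_{N\subseteq B}\Delta_NM(H)\;\Delta_{B\setminus N}h(H\cup N). \tag{7}$$

Let $a_i$ be the maximum of $\mathbb E|\Delta_Bh(H)|$ over all $H$ with $|H|+i\le k$ and all values on $H$. Here $B$ is a uniform set of $i$ other groups, with values drawn from $U$. Clearly $a_0\le1$.

Solve (7) for the term $N=\emptyset$. In each other term, condition on $N$ and its values, bound the last factor by the definition of $a_{i-j}$, and then use (6). This gives
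$$a_i\le\sum_{j=1}^i\binom ij e\,(4jL/J)^{j/2}a_{i-j}\le e\sum_{j=1}^i60^{-j}a_{i-j},$$
where we used $\binom ij j^{j/2}\le k^j$. Since $e\sum_{j\ge1}4^{-j}<1$, induction gives $a_i\le15^{-i}$. Also $|\Delta_Bh|\le2^{|B|}$. For a uniform set $B$ of $k$ groups, therefore,
$$\mathbb E\,|\Delta_Bh(\emptyset)|^2\le(2/15)^k\le e^{-2k}. \tag{8}$$

*Step 3: from differences to degree.* Now average over the assignment and the base values too. Let $S$ be the union of the $J$ groups outside $B$. It has the required mask distribution, and $h(B)$ is the function $h$ of the lemma.

Project orthogonally onto the Efron–Stein components whose index set meets every group of $B$. This annihilates $h(B')$ for each proper subset $B'$ of $B$. By (8), the projection of $h$ has expected squared norm at most $e^{-2k}$.

Given $S$ and $B$, the unmasked coordinates are assigned independently. Each enters any given group of $B$ with probability at least $\varepsilon/J$. A set of more than $d$ unmasked coordinates thus meets all $k$ groups with probability at least $1-ke^{-\varepsilon d/J}\ge1/2$. Hence $\tfrac12\|h-q\|_U^2\le e^{-2k}$. ∎

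### 4.3 Independent Blocks

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Consider a list of at most $Q$ events under Rules 1 and 2. Let $0<\eta\le1/2$ and $\ell_0=\log(nQ/(\eta\varepsilon))$. If $P$ matches $U$ on $C_0(\ell_0/\varepsilon)^6$ coordinates, then each listed event $Z$ satisfies*
$$\Pr_P[Z\text{ can be excluded}]\le1-U(Z)+\eta .$$

*Proof.* Put $\gamma=c(\eta\varepsilon/Q)^2$, where $c>0$ is a small absolute constant. Take $Y$ and $\theta$ from Lemma 2, and set
$$t'=\gamma\theta,\qquad t=\gamma t',\qquad L=\log(1+1/t)=O(\ell_0/\varepsilon).$$
Choose the least positive integers $w$ and $k$ with
$$(1-\varepsilon)^{w/2}\le\gamma t/2,\qquad 2\left(1+(2n+1)^w/t\right)e^{-k}\le\gamma/2 .$$
Let $d$ be the least integer allowed by Lemma 3. Then $w=O(\ell_0/\varepsilon^2)$, $k=O(\ell_0^2/\varepsilon^2)$ and $d=O(\ell_0^6/\varepsilon^6)$. Choose $C_0$ so that $P$ matches $U$ on $3(w+d)$ coordinates.

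Fix an event $Z$, and let $\phi$ and $p=p_Z$ be the functions associated with $f=\mathbf 1_{Z\cap Y}$. For $u\ge t$, take $h_u$ and $q_u$ from Lemma 3, and define
$$e_u=(1+p/u)q_u-1=(1+p/u)(q_u-h_u)+(p-\phi)h_u/u .$$
By (1) and Lemma 3, $\|e_u\|_U\le\gamma$. Also $\|q_u\|_U\le1$. The squares of both functions are $2(w+d)$-local, so
$$\|e_u\|_P\le\gamma,\qquad\|q_u\|_P\le1. \tag{9}$$
We bound the probabilities of three bad cases.

*Case I: $3t\le p\le t'/3$.* The difference $h_{t'}-h_t$ vanishes when $\phi=0$ and lies in $[0,\gamma]$ when $\phi\ge\theta$. Lemma 2 therefore gives
$$\|q_{t'}-q_t\|_P^2=\|q_{t'}-q_t\|_U^2\le\|h_{t'}-h_t\|_U^2\le2\gamma .$$
If Case I holds and $|e_t|,|e_{t'}|\le1/4$, then $q_{t'}\ge9/16$ and $q_t\le5/16$. By Chebyshev's inequality, Case I has probability at most $32\gamma^2+32\gamma$.

*Case II: $p\le-t$.* If $|1+p/u|\le\gamma$, then $|e_u|\ge1/2$ or $|q_u|\ge1/(2\gamma)$. By (9),
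$$\Pr_P\big[\,|1+p/u|\le\gamma\,\big]\le8\gamma^2\qquad(u\ge t).$$
When $-1/\gamma\le p\le-t$, this event holds for all $u\in[|p|,e^\gamma|p|]$. Integrating against $du/u$ over $[t,e/\gamma]$ gives
$$\Pr_P[-1/\gamma\le p\le-t]\le8\gamma\log\frac e{\gamma t}.$$
By (2), $\Pr_P[p<-1/\gamma]\le\gamma^2$. Thus Case II has probability $O(\gamma L)$.

*Case III: Rule 1 applies to $Z$, but $p\ge t$.* Let $\chi$ be the indicator that Rule 1 applies. If $Z$ depends on more than $w$ coordinates, then $\mathbb E_P\chi\le(1-\varepsilon)^w\le\gamma^2$. Otherwise $\chi p^2$ is $3w$-local. Since $\chi\phi=0$,
$$\mathbb E_P[\chi p^2]=\mathbb E_U[\chi(p-\phi)^2]\le\gamma^2t^2 .$$
Either way, Case III has probability at most $\gamma^2$.

Some bad case occurs for some listed event with probability $O(Q\gamma L)=O(\eta\,c\log(1/c))$. Choose $c$ so that this is at most $\eta/2$, and so that $\gamma\le1/(9Q)$ and $\gamma+6t\le\eta/2$.

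*Derivations cannot cross the gap.* Suppose no bad case occurs. Then every event $W$ has
$$p_W\in(-t,3t)\cup(t'/3,\infty).$$
We show by induction that every excluded event has $p_W<3t$. For Rule 1, this holds because Case III does not occur. For Rule 2, multiply its identity by $\mathbf 1_Y$ and use the linearity of $f\mapsto p_f$:
$$p_Z=\sum_Wb_Wp_W-\sum_Wa_Wp_W\le3tQ\le t'/3 .$$
The gap now forces $p_Z<3t$.

*Conclusion.* Let $\beta=U(Z\cap Y)$ and $a=\Pr_P[p_Z<3t]$. By (2) and Cauchy–Schwarz,
$$\beta\le3t+\sqrt{\beta(1-a)} .$$
If $\beta>3t$, squaring gives $a\le1-\beta+6t$. Otherwise that bound is trivial. Since $\beta\ge U(Z)-\gamma$, adding the probability of a bad case proves the lemma. ∎

### 4.4 Proof of Theorem 1

Put $\ell=\log(nQ/\eta)$, so $\ell>1$ and $e^{-\ell}\le\eta/2$. For part (a), we may assume $r<n$. Otherwise $P=U$, and soundness gives the claim. We use two observations.

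*Pulling back a derivation.* Let $\Gamma$ map a product space to images. Suppose that changing the coordinates in $T$ changes the image only inside $S$, and that $\Gamma(\xi)$ agrees with $x$ outside $S$. Replacing every event $Z$ by $\Gamma^{-1}(Z)$ then turns a derivation for $(x,S)$ into one for $(\xi,T)$. Both rules are preserved directly.

*Chernoff bound.* A sum of independent variables in $[0,A]$, with mean at most $\mu$, exceeds $2\mu$ with probability at most $e^{-\mu/(3A)}$.

**Markov textures.** Remove the midpoint of $\{1,\dots,n\}$ and recurse on the two remaining intervals. Each $i$ is the midpoint of exactly one interval $I_i$. There are $\nu\le1+\log_2n$ levels, so $\sum_i|I_i|\le n\nu$. Let $\partial i$ be the set of at most two blocks bordering $I_i$.

For each $i$, draw a random table $\xi_i$ indexed by the possible values of $x_{\partial i}$. Its entry at $b$ has law $U(x_i\mid x_{\partial i}=b)$, chosen arbitrarily if $b$ has probability zero. All entries of all tables are independent.

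Define $x=\Gamma(\xi)$ level by level through $x_i=\xi_i(x_{\partial i})$. By the Markov property, $\Gamma(\xi)\sim U$. Changing $\xi_i$ affects only the blocks in $I_i$.

Conversely, lift an image $x$ to tables by setting $\xi_i(x_{\partial i})=x_i$ and drawing all other entries as before. Then $\Gamma(\xi)=x$. This lift samples the conditional law of the tables given $\Gamma(\xi)=x$, so the lift of $U$ is their product law. Each lifted table uses at most three blocks of $x$. Hence the lift of $P$ matches the product law on $\lfloor r/3\rfloor$ tables.

Let $A=K/(6\ell)$, and call $i$ *long* if $|I_i|>A$. Intervals at depth $j$ have length at most $n/2^j$, so at most $2n/A=12\ell n/K$ indices are long. Their tables have the same law under both lifts. Condition on these tables.

Put each remaining index into $T$ independently with probability $\varepsilon=K/(2n\nu)$, and let $S=\bigcup_{i\in T}I_i$. By the Chernoff bound, $S$ has more than $K$ blocks with probability at most $e^{-\ell}$.

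After conditioning, the lifts match on at least $\lfloor r/3\rfloor-12\ell n/K$ remaining tables. Lemma 4 with error $\eta/2$ requires $O((\ell^2n/K)^6)$ of them, which holds for large $C$.

Whenever $x\in\mathrm{Cert}_K(y)$ and $S$ has at most $K$ blocks, the event $\Gamma^{-1}\{\mathcal D\ne y\}$ can be excluded for $(\xi,T)$. Apply Lemma 4 and average over the long tables:
$$P(\mathrm{Cert}_K(y))-e^{-\ell}\le U(\mathcal D=y)+\eta/2 .$$

**One-dependent textures.** Let $b=\lceil2n/K\rceil\le3n/K$. Call the blocks indexed by multiples of $b$ *guards*. There are at most $K/2$ guards. They divide the other blocks into runs that are mutually independent under $U$. Take these runs as the coordinates $\xi$.

Let $\Gamma(\xi)$ fill in the guards so that $\mathcal D\ne y$ whenever this is possible, and arbitrarily otherwise. Then $\Pr_U[\mathcal D(\Gamma(\xi))=y]\le U(\mathcal D=y)$.

Mask each run with probability $\varepsilon=K/(4n)$. Let $S$ consist of the masked runs and all guards. It has more than $K$ blocks with probability at most $e^{-K^2/(36n)}$. This is at most $e^{-\ell}$, because $r<n$ implies $K^2/n>C\ell$.

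Lemma 4 requires matching on $O((\ell n/K)^6)$ runs, and therefore on $O(\ell^6(n/K)^7)$ blocks. Pulling back derivations gives part (a) as before.

**Part (b).** Maximize $P(\mathrm{Cert}_K(y))$ over all $P$ that match $U$ on $r$ blocks. This is a finite linear program, and $P=U$ is feasible. Its dual minimizes $\mathbb E_Ug$ over $r$-local functions $g\ge\mathbf 1_{\mathrm{Cert}_K(y)}$. Strong duality and part (a) complete the proof. ∎

## 5 Evaluation of the Bound

We now test the conclusion and both hypotheses against constructions.

**Theorem 2.** *There is a constant $c>0$ such that the following hold for infinitely many $m$ and $n$.*

*(a) **The receptive field size is optimal up to logarithms.** There are a nearest-neighbor Markov field $U$ on four-color $m\times m$ images, a distribution $P$, and a detector with a polynomial-size linear verifier such that:*

- *every image in the support of $P$ is certified with label $1$ against all masks of at most $cm^2$ pixels;*
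- *$U(\mathcal D=1)=1/2$;*
- *$P$ and $U$ agree on every set of at most $cm$ pixels.*

*(b) **The texture assumption is needed.** If $U$ may be arbitrary, the first two properties can hold while $P$ and $U$ agree on every set of at most $cm$ entire columns.*

*(c) **The verifier is needed.** There are a product distribution $U$ on $n$ blocks and a distribution $P$ matching it on $n/2$ blocks with the following property. A polynomial-time detector accepts every image from $P$ after any $n/4$ blocks are overwritten, and has false alarm rate at most $2^{-n/4}$.*

In each case, take a sum $g$ of features of the stated size with $g\ge1$ on the support of $P$. It has $\mathbb E_Ug=\mathbb E_Pg\ge1$, so it cannot satisfy the bound in Theorem 1(b) for $\eta<1/2$.

*Proof.* **(a)** We use expander codes [29]. For constants $\Delta$ and $0<\delta\le1/10$, and infinitely many $m$, there is a binary matrix $H$ with $m$ columns, at most $m/2$ rows, and at most $\Delta$ ones per row, with the following property. Every nonempty set of at most $\delta m$ columns contains exactly one of the ones of some row.

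The row space has size at most $2^{m/2}$, and a Hamming ball of radius $\delta m$ has size less than $2^{m/2}$. So some vector $a$ is at distance more than $\delta m$ from the row space. Pad $H$ to $m$ rows with zeros.

Encode $z\in\ker H$ as the image whose pixel $(i,j)$ is the pair of bits
$$\Big(z_j,\ \sum_{j'\le j}H_{ij'}z_{j'}\bmod2\Big).$$
These images are exactly the solutions of a set of constraints on single and adjacent pixels. Their uniform distribution $U$ is therefore a nearest-neighbor Markov field. Let $P$ be $U$ conditioned on $a\cdot z=1$.

For any set of at most $\delta m$ positions, the choice of $a$ gives a codeword that vanishes there and has inner product $1$ with $a$. Adding this codeword shows that the bits in those positions are independent of $a\cdot z$, which is uniform. Each pixel depends on at most $\Delta+1$ bits. So $P$ and $U$ agree on any $\delta m/(\Delta+1)$ pixels.

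The detector keeps a flag for each pair $(j,b)$ with $b\in\{0,1\}$.

1. Raise flag $(j,b)$ if more than half of the first bits in column $j$ equal $b$.
2. Repeat $m$ times: raise $(j,b)$ if some check containing $j$ has raised flags, one for each of its other positions, whose values sum to $b$.
3. Output $1$ if raised flags can be chosen, one per position, to form a vector with inner product $1$ with $a$.

The last step is computed by tracking the reachable parities position by position. The detector consists of polynomially many two-input additions, comparisons, AND gates and OR gates. On an encoded codeword it raises only the true flags, so it outputs $a\cdot z$. Thus $U(\mathcal D=1)=1/2$.

Now mask at most $\delta m^2/2$ pixels of an image from $P$. Interval propagation establishes the true flag in all but at most $\delta m$ columns. By the property of $H$, each round establishes at least one more, until all are established. The output is then verified to be $1$. Proposition 1 supplies a polynomial-size linear verifier.

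**(b)** Delete the second bit of every pixel. The detector is unchanged, and each column now reveals only one bit of $z$.

**(c)** Let $n\ge32$ be a power of two, and let $U$ be uniform on $\mathbb F_n^{\,n}$. Let $P$ be the evaluation table of a uniform polynomial of degree less than $n/2$. Any $n/2$ of its entries are uniform and independent.

The Welch–Berlekamp algorithm [30] decides in polynomial time whether a word is within distance $n/4$ of this code. Accept exactly these words. Their probability under $U$ is at most $n^{n/2}\,2^n\,n^{n/4}/n^n\le2^{-n/4}$. ∎

## 6 Discussion

### 6.1 Relation to Existing Defenses

The following defenses fit Proposition 1 when their features have finite precision.

**Clipping, voting and robust masking.** Clipped BagNet [5] and De-randomized Smoothing [4] bound a sum by keeping unaffected features and giving affected features their full range. This is evaluation followed by propagation. With its default threshold $T=0$, PatchGuard scores a class by the minimum, over windows, of the clipped evidence outside the window. Interval propagation through this formula gives the two bounds compared in its analysis.

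**Double masking.** Consider the rule that outputs $y$ when some first mask makes every second mask agree on $y$. Propagation certifies it on every image that satisfies PatchCleanser's two-mask condition [7]. Each masked prediction is one black-box unit, so the number of masks counts toward $Q$.

**Bound propagation.** Interval bound propagation [6] uses propagation steps. Layerwise LP analysis [10], with bounds rounded outward, uses linear relaxation steps. Theorem 1 depends only on $\log Q$, so values and multipliers with polylogarithmically many bits still give polylogarithmically many bands.

### 6.2 Limitations and Future Work

**Threat model.** We use the attacker's freedom to choose the shape of the patch. The theorem does not restrict a defense against one square of known size.

**Verifiers.** We do not cover semidefinite relaxations, unbounded multipliers or arbitrary mathematical proofs. Theorem 2(c) shows that some restriction is necessary.

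**The additive model.** We do not show that it is fast, that it resists patches causing false alarms, or that robust masking certifies it. The detector learned in Corollary 2 has only a clean-error guarantee.

**Constants.** The exponents are not optimized, and the bound gives nothing at ImageNet resolution. Theorem 2 determines the power of $m$, but not the dependence on $n/K$ or $\log Q$.

## 7 Related Work

### 7.1 Adversarial Patch Defenses

Bag-of-local-features models are due to Brendel and Bethge [3]. Their use for certification was developed in [5] and [1], and Levine and Feizi [4] introduced column bands. PatchCURE [8] identifies the receptive field as the main factor in the empirical trade-off. These works construct defenses. Our theorem constrains all defenses with a given type of certificate.

### 7.2 Limits of Certification

Salman et al. [11] study the barrier faced by layerwise convex relaxations, and Mirman et al. [12] prove limits of interval analysis. Ikenmeyer et al. [13] connect the propagation of unknown bits to monotone circuit complexity and derive exponential lower bounds. Recent work proves lower bounds for monotone circuits using derandomized sunflowers [14, 15], for circuits composed of linear programs [16], and for linear and semidefinite formulations using bounded independence [17].

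Theorem 1 differs from a lower bound for a chosen hard problem. It describes the certified region of every linearly verified defense, and it allows strongly dependent backgrounds over arbitrarily large alphabets.

### 7.3 Techniques

Several ingredients have precedents.

- The duality between matching marginals and sandwiching polynomials is used by Bazzi [19] and Braverman [20].
- Discarding a few inputs for each event follows Razborov's approximation method [18].
- Truncating conditional expectations is in the spirit of pseudo-calibration [21].
- The midpoint argument in Lemma 1 was suggested by Conforti's entropy convexity for Schrödinger bridges [23].
- Chandrasekaran et al. [26] use samplers to transfer low-degree approximation to graphical models under mixing assumptions.

## 8 Conclusion

PatchGuard derives provable robustness from small receptive fields. We proved an implication in the other direction. On a finite-range textured background, a polynomial-size linear verifier for arbitrarily shaped patches of constant relative area yields an equally good detector that adds up features of polylogarithmically many bands. In this setting, a defense that surpasses such additive models needs a much larger verifier or a different kind of proof.
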